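\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Lan}{\operatorname{LanczosExp}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
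\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\tpsi}{\widetilde{\bm\psi}}
\newcommand{\brho}{\bm\rho}
\newcommand{\Pbar}{\overline{\mathcal P}}
\newcommand{\Xout}{\mathbf X^{\mathrm{out}}}
\newcommand{\zout}{\mathbf z^{\mathrm{out}}}

\title{A Short Proof of Sublinear-Time Sparse SDP Solving:\\
One Potential Function and the Golden--Thompson Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Brand\~ao, Dalzell, Gily\'en, and Vasconcelos (2026). The theorem states that a two-sided stochastic algorithm solves a semidefinite program with $m$ constraints, dimension $n$, row sparsity $s$, and scaled inverse accuracy $\gamma$ in time $\widetilde O(ns\min\{\gamma^2,m,n/s\}\gamma^{2.5}+ms\gamma^2)$. We analyze the same algorithm with the same parameters, and obtain the same convergence rate, success probability, and running time.

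The original proof rests on the rank-one regret theorem of Carmon, Duchi, Sidford, and Tian, a second-order regret bound for exponential weights, and five applications of the Azuma--Hoeffding and Freedman inequalities. Ours uses none of these. We observe that the function $\E_{\bu}\log(\bu^\dagger e^{\bK}\bu)$ obeys a Golden--Thompson inequality. Both players can then be tracked by a single potential in which their first-order terms cancel, and Markov's inequality finishes the proof. The argument applies directly to complex Hermitian inputs.
\end{abstract}

\section{Introduction}

Consider a semidefinite program (SDP)
\begin{align}
\OPT=\max_{\bX\succeq0}\bigl\{\Tr(\bC\bX):\Tr(\bA_j\bX)\le b_j\ \text{ for all }j\in[m]\bigr\}.
\label{eq:sdp}
\end{align}
The data matrices are $n\times n$ and Hermitian, with at most $s$ nonzero entries per row and operator norm at most one. We are given bounds $R,r\ge1$ on the trace of an optimal primal solution and the $\ell_1$ norm of an optimal dual solution. The difficulty of reaching additive error $\varepsilon$ is measured by $\gamma:=Rr/\varepsilon$.

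Such an input can have $mns$ nonzero entries. Brand\~ao, Dalzell, Gily\'en, and Vasconcelos~\cite{BDGV26} showed that, for constant $\gamma$, a classical algorithm with access to individual rows needs only $\widetilde O((n+m)s)$ time. Their fastest solver simulates a zero-sum game in which each player sees one random sample of the other's move. Its guarantee is their main theorem~\cite[Theorem~7.1]{BDGV26}.

The solver takes a few lines to state, but its analysis takes some fifteen pages and imports a substantial regret theorem from~\cite{CDST19}. By comparison, the sampling algorithm of Grigoriadis and Khachiyan~\cite{GK95} for ordinary matrix games is analyzed by computing the expected growth of one potential function. This suggests a question:
\begin{quote}
\centering\emph{Can the sublinear-time SDP solver be analyzed in the same way?}
\end{quote}
We show that it can, with no loss in any parameter.

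\subsection{Comparison with Prior Works}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{BDGV26} & This proof\\
\midrule
Matrix player & Regret theorem of \cite{CDST19}, cited & Golden--Thompson, proved here\\
Constraint player & Second-order regret bound & Second term of the same potential\\
Clipping & Range, variance, and bias bounds & One scalar inequality\\
Concentration & Azuma--Hoeffding twice, Freedman three times & Markov on exponential moments\\
L\'anczos error & Success event over the whole trajectory & One expectation\\
Hermitian inputs & Reduction to the real case & Same proof\\
Objective search & Additional eigenvalue computation & Read off from stored scores\\
\bottomrule
\end{tabular}
\caption{Two analyses of the same solver.}
\label{tab:compare}
\end{table}

The algorithm and the theorem belong to~\cite{BDGV26}, whose proof is the only earlier one we know. Table~\ref{tab:compare} compares it with ours.

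The rank-one matrix player is due to Carmon, Duchi, Sidford, and Tian~\cite{CDST19}. They introduced the function $f$ in~\eqref{eq:intro-gt} below, wrote it as a convex symmetric function of the eigenvalues, and compared it with the largest eigenvalue. The core of their work is a smoothness bound for $f$, proved through the theory of twice-differentiable spectral functions. We replace that step by an argument with no derivatives. Other low-rank learners do not directly yield the theorem. The learner of Allen-Zhu and Li~\cite{AL17} loses polylogarithmic factors in the regret. The recent learner of Buzaglo, Garber, Hazan, and Shamir~\cite{BGHS26} assumes gains fixed in advance, whereas here the gains depend on earlier moves.

Several of our tools are borrowed. The majorization form of the Golden--Thompson inequality is classical~\cite{Len71,Tho71}; see~\cite{FT14} for its history. The cancellation between the players is the idea of Grigoriadis and Khachiyan~\cite{GK95}, in the two-player form of van Apeldoorn and Gily\'en~\cite{AG19}. Clipped feedback appears in the sublinear algorithms of~\cite{CHW12,GH16}, and we bound its exponential moment by Catoni's truncation argument~\cite{Cat12}. For the L\'anczos step we combine Saad's reduction to polynomial approximation~\cite{Saad92} with the random-walk view of Chebyshev polynomials in~\cite{SV14}. What we believe to be new is the application of Golden--Thompson to $f$, and the resulting analysis of the solver.

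\subsection{Main Result: A One-Potential Analysis of the Stochastic Solver}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
With high probability, the two-sided stochastic solver of~\cite{BDGV26} reaches saddle-point gap $\varepsilon$ in $\widetilde O(\gamma^2)$ rounds and total time $\widetilde O(ns\min\{\gamma^2,m,n/s\}\gamma^{2.5}+ms\gamma^2)$.
\end{theorem}

Given a Hermitian score matrix $\bK$, the matrix player draws a random unit vector $\bu$ and plays the unit vector $\bpsi\propto e^{\bK/2}\bu$. The central inequality of our proof is that
\begin{align}
f(\bK):=\E_{\bu}\log(\bu^\dagger e^{\bK}\bu)
\qquad\text{satisfies}\qquad
f(\bK+\bD)\le\E_{\bu}\log\bigl(\bu^\dagger e^{\bK/2}e^{\bD}e^{\bK/2}\bu\bigr).
\label{eq:intro-gt}
\end{align}
The corresponding inequality for a fixed $\bu$ is false in general. After averaging, however, each side depends only on a spectrum, and the two spectra are ordered by majorization. The right side of~\eqref{eq:intro-gt} equals $f(\bK)+\E\log(\bpsi^\dagger e^{\bD}\bpsi)$, so the algorithm's own response appears exactly.

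Thus $f$ rises by at most the expected payoff of a round, up to a second-order term. The constraint player's log-sum-exp potential falls by the same payoff. Given the past, these two changes depend on independent samples, so their exponential moments multiply and the payoff cancels.

\subsection{Discussion}

The proof has two by-products. First, the constraint player's smallest score estimates the value of the game, which shortens the reduction from~\eqref{eq:sdp}. Second, summing Proposition~\ref{prop:gt} over arbitrary gains $\bG_t$ at rate $\eta$ bounds the regret of the mean rank-one response by $\log(16n)/\eta+\frac\eta2\sum_t\norm{\bG_t}^2$. The bound in~\cite[Theorem~1]{CDST19} is $\log(4n)/\eta+\frac{3\eta}2\sum_t\norm{\bG_t}^2$.

The Gibbs expectation estimator and the slower oracle-based solver of~\cite[Sections~5--6]{BDGV26} are separate results, which we neither use nor reprove.

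\paragraph{Remaining Paper Organization.}
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:estimator}, \ref{sec:lanczos}, and~\ref{sec:gt} treat the payoff estimator, the L\'anczos step, and inequality~\eqref{eq:intro-gt}. Section~\ref{sec:solver} proves the main theorem and derives the end-to-end SDP solver.

\section*{AI Disclosure}
This paper was written by an AI model. The authors of~\cite{BDGV26} had no part in it.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and Textbook Facts}

We work over $\F\in\{\R,\mathbb C\}$, so Hermitian means symmetric when $\F=\R$. We write $\norm\cdot$ for the Euclidean and operator norms, and $\inner\bA\bX:=\Tr(\bA^\dagger\bX)$. The notation $\widetilde O$ hides polylogarithmic factors in $m$, $n$, $\gamma$, and the inverse failure probability.

Besides the Jensen and Markov inequalities, we use four textbook facts. The first three can be found in~\cite{Bha97} and the fourth in~\cite{Hoe63}.
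\begin{enumerate}
\item \emph{Lie product formula.} $(e^{\bD/N}e^{\bK/N})^N\to e^{\bK+\bD}$ as $N\to\infty$.
\item \emph{Exterior powers.} The map $\bM\mapsto\wedge^k\bM$ is continuous and multiplicative, and preserves positive definiteness. The norm $\norm{\wedge^k\bM}$ is the product of the $k$ largest singular values of $\bM$.
\item \emph{Majorization.} Say that $\by\in\R^n$ majorizes $\bx\in\R^n$ if, for every $k$, the sum of the $k$ largest entries is at least as large for $\by$ as for $\bx$, with equality at $k=n$. In that case $\bx$ is a convex combination of permutations of $\by$.
\item \emph{Hoeffding's lemma.} A real random variable with $|Y|\le a$ satisfies $\log\E e^Y\le\E Y+a^2/2$.
\end{enumerate}

\subsection{Access and Arithmetic Model}

The model is that of~\cite{BDGV26}. Any row of any input matrix can be read in $O(s)$ time, where $1\le s\le n$, and real arithmetic is exact. Drawing a uniform unit vector in $\F^d$ takes $O(d)$ time, as does sampling an index from $d$ stored probabilities. Applying the exponential of a $k\times k$ Hermitian tridiagonal matrix to a vector is charged $O(k^2)$ operations, as in~\cite[Section~4]{BDGV26}.

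\subsection{Random Unit Vectors}

Let $\bu$ be uniform on the unit sphere of $\F^n$. For Hermitian $\bK$, define the rank-one response, its mean, and its potential by
\begin{align*}
\bpsi_{\bu}(\bK):=\frac{e^{\bK/2}\bu}{\norm{e^{\bK/2}\bu}},\qquad
\Pbar(\bK):=\E\bigl[\bpsi_{\bu}(\bK)\bpsi_{\bu}(\bK)^\dagger\bigr],\qquad
f(\bK):=\E\log(\bu^\dagger e^{\bK}\bu).
\end{align*}
We need only one quantitative property of $\bu$.

\begin{lemma}[Overlap with a Fixed Direction]
\label{lem:overlap}
Every unit vector $\bw\in\F^n$ satisfies $\E|\bw^\dagger\bu|^{-1/2}\le2n^{1/4}$.
\end{lemma}

\begin{proof}
Write $\bu=\bg/\norm\bg$, where $\bg$ is standard Gaussian with $\E\norm\bg^2=n$. Since $\bu$ and $\norm\bg$ are independent, Jensen's inequality gives
\[
\E|\bw^\dagger\bg|^{-1/2}=\E\norm\bg^{-1/2}\cdot\E|\bw^\dagger\bu|^{-1/2}\ge n^{-1/4}\,\E|\bw^\dagger\bu|^{-1/2}.
\]
The left side is $2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$ over $\R$ and $\Gamma(3/4)<2$ over $\mathbb C$.
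\end{proof}

\subsection{The Zero-Sum Game}

Fix Hermitian $\bA_1,\dots,\bA_m$ and radii $R,r>0$. The matrix player picks $\bX\succeq0$ of trace $R$ and maximizes the payoff $\sum_jz_j\inner{\bA_j}\bX$. The constraint player picks $\bz\in\R^m_{\ge0}$ with $\sum_jz_j=r$ and minimizes it. The saddle-point gap of such a pair is
\[
\Gap(\bX,\bz):=R\,\lmax\Bigl(\sum_jz_j\bA_j\Bigr)-r\min_j\inner{\bA_j}\bX .
\]

\section{Exponential Moments of the Coordinate-Sampling Estimator}
\label{sec:estimator}

For a unit vector $\bpsi$, draw $I\in[n]$ with $\Prb[I=i]=|\psi_i|^2$. The local-energy estimator used in~\cite{BDGV26} is
\[
Z_{\bA}(\bpsi,I):=\operatorname{Re}\bigl([\bA\bpsi]_I/\psi_I\bigr),
\]
which reads a single row of $\bA$. Let $\clip_B(x)$ denote the point of $[-B,B]$ nearest to $x$.

\begin{lemma}[Exponential Moment After Clipping]
\label{lem:clip}
Let $\bA$ be Hermitian with $\norm\bA\le1$, let $B>0$, and let $\theta=\pm1/B$. Then
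\[
\E_I\exp\bigl(\theta\clip_B(Z_{\bA}(\bpsi,I))\bigr)\le1+\theta\,\bpsi^\dagger\bA\bpsi+\theta^2 .
\]
\end{lemma}

\begin{proof}
Write $Z=Z_{\bA}(\bpsi,I)$. Summing over the support of $\bpsi$ gives $\E Z=\operatorname{Re}\sum_i\overline{\psi_i}[\bA\bpsi]_i=\bpsi^\dagger\bA\bpsi$ and $\E Z^2\le\sum_i|[\bA\bpsi]_i|^2\le1$. Next, every real $x$ satisfies
\[
e^{\clip_1(x)}\le1+x+x^2 .
\]
For $|x|\le1$ this follows from the Taylor series. For $x>1$ the right side exceeds $3$, and for $x<-1$ it exceeds $1$. Put $x=\theta Z$, so that $\clip_1(x)=\theta\clip_B(Z)$, and take expectations.
\end{proof}

\section{L\'anczos Approximation of the Mean Response}
\label{sec:lanczos}

Let $\bK$ be Hermitian and $1\le k\le n$. The L\'anczos recurrence computes a matrix $\bV$ whose columns are an orthonormal basis of $\operatorname{span}\{\bu,\bK\bu,\dots,\bK^{k-1}\bu\}$, together with the tridiagonal matrix $\bV^\dagger\bK\bV$. Its output is the nonzero vector
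\[
\Lan(\bK,\bu,k):=\bV e^{\bV^\dagger\bK\bV}\bV^\dagger\bu .
\]
The cost is at most $k$ multiplications by $\bK$ and $O(kn+k^2)=O(kn)$ further operations.

\subsection{A Fixed Starting Vector}

\begin{lemma}[Absolute L\'anczos Error]
\label{lem:lanczos}
Let $L>0$ and suppose that
\begin{align}
k\ge\min\Bigl\{n,\ 3\sqrt{L\max\{\norm\bK,L\}}\Bigr\}.
\label{eq:degree}
\end{align}
Then every unit vector $\bu$ satisfies $\norm{\Lan(\bK,\bu,k)-e^{\bK}\bu}\le4e^{\lmax(\bK)-2L}$.
\end{lemma}

\begin{proof}
If $k=n$, the range of $\bV$ is $\bK$-invariant and the error is zero. Otherwise $k\ge3\sqrt{Lb}$, where $b:=\max\{\norm\bK,L\}$. Put $a:=\lmax(\bK)$. The spectra of $\bK$ and $\bV^\dagger\bK\bV$ lie in $[a-2b,a]$. The projector $\bV\bV^\dagger$ fixes $\bu,\dots,\bK^{k-1}\bu$, so $q(\bK)\bu=\bV q(\bV^\dagger\bK\bV)\bV^\dagger\bu$ for every polynomial $q$ of degree less than $k$. By the triangle inequality, it suffices to find such a $q$ with $|e^x-q(x)|\le2e^{a-2L}$ on $[a-2b,a]$.

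Let $S$ be the difference of two independent Poisson variables of mean $b/2$, so that $\E e^{zS}=e^{b(\cosh z-1)}$ for all complex $z$. Writing $x=a+b(\cos\phi-1)$ and taking $z=\mathrm i\phi$ gives $e^x=e^a\,\E\cos(S\phi)$. Set
\[
q(x):=e^a\,\E\bigl[\cos(S\phi)\,\mathbf 1\{|S|<k\}\bigr].
\]
This is a polynomial in $x$ of degree less than $k$, because $\cos(j\phi)$ is a polynomial of degree $|j|$ in $\cos\phi$. Its error is at most $e^a\,\Prb[|S|\ge k]$. For $z=\sqrt{L/b}\le1$ we have $\cosh z-1\le z^2$, so Markov's inequality gives $\Prb[|S|\ge k]\le2e^{bz^2-zk}\le2e^{-2L}$.
\end{proof}

\subsection{A Random Starting Vector}

\begin{lemma}[Bias of the Computed Response]
\label{lem:bias}
Assume~\eqref{eq:degree}, let $\bu$ be uniform, and let $\tpsi$ be the normalization of $\widetilde\bv:=\Lan(\bK/2,\bu,k)$. For every Hermitian $\bA$ with $\norm\bA\le1$,
\[
\bigl|\E[\tpsi^\dagger\bA\tpsi]-\inner\bA{\Pbar(\bK)}\bigr|\le12\,n^{1/4}e^{-L}.
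\]
\end{lemma}

\begin{proof}
Let $\bv=e^{\bK/2}\bu$ and $\bpsi=\bv/\norm\bv$, and let $\bw$ be a unit top eigenvector of $\bK$. Then $\norm\bv\ge e^{\lmax(\bK/2)}|\bw^\dagger\bu|$. Lemma~\ref{lem:lanczos}, applied to $\bK/2$, gives
\[
|\tpsi^\dagger\bA\tpsi-\bpsi^\dagger\bA\bpsi|\le2\norm{\tpsi-\bpsi}\le\frac{4\norm{\widetilde\bv-\bv}}{\norm\bv}\le\frac{16e^{-2L}}{|\bw^\dagger\bu|},
\]
where the middle step is the triangle inequality through $\widetilde\bv/\norm\bv$. The left side is also at most $2$. It is therefore at most the geometric mean $\sqrt{32}\,e^{-L}|\bw^\dagger\bu|^{-1/2}$ of the two bounds. Now take expectations and use Lemma~\ref{lem:overlap}.
\end{proof}

\section{A Golden--Thompson Inequality for the Rank-One Potential}
\label{sec:gt}

The first lemma is classical~\cite{Len71,Tho71}. We include the standard proof because it is short.

\begin{lemma}[Golden--Thompson in Majorization Form]
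\label{lem:major}
Let $\bK,\bD$ be Hermitian and let $\bM:=e^{\bK/2}e^{\bD}e^{\bK/2}$. The eigenvalues of $\log\bM$ majorize those of $\bK+\bD$.
\end{lemma}

\begin{proof}
Let $\bP,\bQ$ be positive definite. Then $\norm{\bP\bQ}^2$ is an eigenvalue of $\bQ\bP^2\bQ$, and hence of the similar matrix $\bP^2\bQ^2$. Thus $\norm{\bP\bQ}^2\le\norm{\bP^2\bQ^2}$. By iteration, $\norm{(\bP\bQ)^N}\le\norm{\bP\bQ}^N\le\norm{\bP^N\bQ^N}$ whenever $N$ is a power of two. Take $\bP=\wedge^ke^{\bD/(2N)}$ and $\bQ=\wedge^ke^{\bK/(2N)}$, and let $N\to\infty$. The Lie product formula yields
\[
\norm{\wedge^ke^{(\bK+\bD)/2}}\le\norm{\wedge^k(e^{\bD/2}e^{\bK/2})}.
\]
The squared singular values of $e^{\bD/2}e^{\bK/2}$ are the eigenvalues of $\bM$. Squaring and taking logarithms therefore gives the required inequality for the $k$ largest eigenvalues. Equality holds at $k=n$ because $\det\bM=e^{\Tr(\bK+\bD)}$.
\end{proof}

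\begin{proposition}[Growth of the Rank-One Potential]
\label{prop:gt}
For all Hermitian $\bK$ and $\bD$,
\begin{align}
f(\bK+\bD)&\le f(\bK)+\inner\bD{\Pbar(\bK)}+\tfrac12\norm\bD^2,\label{eq:growth}\\
f(\bK)&\ge\lmax(\bK)-\log(16n).\label{eq:lower}
\end{align}
\end{proposition}

\begin{proof}
By rotation invariance, the value of $f$ at a matrix with eigenvalues $\bx$ is $\E\log\sum_i|u_i|^2e^{x_i}$. This function of $\bx$ is permutation invariant. It is also convex, being an average of log-sum-exp functions. By Lemma~\ref{lem:major}, the spectrum of $\bK+\bD$ is a convex combination of permutations of the spectrum of $\log\bM$. Hence, with $\bpsi=\bpsi_{\bu}(\bK)$,
\[
f(\bK+\bD)\le f(\log\bM)=\E\log\bigl(\bu^\dagger e^{\bK/2}e^{\bD}e^{\bK/2}\bu\bigr)=f(\bK)+\E\log(\bpsi^\dagger e^{\bD}\bpsi).
\]
The squared magnitudes of $\bpsi$ in an eigenbasis of $\bD$ form a probability distribution on the eigenvalues of $\bD$. Hoeffding's lemma for this distribution gives $\log(\bpsi^\dagger e^{\bD}\bpsi)\le\bpsi^\dagger\bD\bpsi+\norm\bD^2/2$, and~\eqref{eq:growth} follows.

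For~\eqref{eq:lower}, let $\bw$ be a unit top eigenvector of $\bK$. By Jensen's inequality and Lemma~\ref{lem:overlap},
\[
f(\bK)-\lmax(\bK)\ge\E\log|\bw^\dagger\bu|^2\ge-4\log\E|\bw^\dagger\bu|^{-1/2}\ge-\log(16n).\qedhere
\]
\end{proof}

\section{Analysis of the Two-Sided Stochastic Solver}
\label{sec:solver}

The following is~\cite[Theorem~7.1]{BDGV26}, with two additions: the matrices may be complex, and the algorithm also reports an estimate $\widehat v$ of the game value.

\begin{theorem}[Main Theorem]
\label{thm:main}
Let $\bA_1,\dots,\bA_m\in\F^{n\times n}$ be Hermitian and $s$-row-sparse, with $\norm{\bA_j}\le\omega$. Let $T\ge1$, $\delta\in(0,1)$, and $\Lambda:=\log(16mn/\delta)$. There is $\alpha=O(Rr\omega\sqrt{\Lambda/T})$ such that, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:solver} satisfies
\begin{align}
R\,\lmax\Bigl(\sum_jz^{\mathrm{out}}_j\bA_j\Bigr)-\alpha\ \le\ \widehat v\ \le\ r\min_j\inner{\bA_j}\Xout+\alpha,
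\label{eq:sandwich}
\end{align}
and hence
\[
\Gap(\Xout,\zout)\le2\alpha=O\Bigl(Rr\omega\sqrt{\Lambda/T}\Bigr).
\]
For $\gamma:=Rr\omega/\varepsilon\ge1$, the gap is at most $\varepsilon$ after $T=O(\gamma^2\Lambda)$ rounds, which take time
\begin{align}
\widetilde O\Bigl(ns\min\Bigl\{\gamma^2,m,\frac ns\Bigr\}\gamma^{5/2}+(n+ms)\gamma^2\Bigr).
\label{eq:runtime}
\end{align}
\end{theorem}

\subsection{The Algorithm}

Algorithm~\ref{alg:solver} is the solver of~\cite[Section~7.1]{BDGV26}. That paper carries $R,r,\omega$ through the loop, while we scale them out at the start and restore them at the end. The samples and outputs are the same. In these units the parameters are
\begin{gather}
\eta_X=\sqrt{\frac{2\log(4n)}{3T}},\qquad
B=\Theta\Bigl(\sqrt{T/\Lambda}\Bigr),\qquad
\eta_y=\Theta\biggl(\min\biggl\{\frac1B,\sqrt{\frac{\log(2m)}T}\biggr\}\biggr)\ \text{ with }\eta_yB\le1,
\label{eq:params}\\
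L=\log\bigl(12T^2\sqrt n/\delta\bigr),\qquad
k_t=\min\Bigl\{n,\Bigl\lceil C_{\mathrm L}\sqrt{L\max\{\eta_Xt,L\}}\Bigr\rceil\Bigr\},
\notag
\end{gather}
where any constant $C_{\mathrm L}\ge3$ will do.

\begin{algorithm}[ht]
\small
\caption{The two-sided stochastic solver of~\cite{BDGV26}}
\label{alg:solver}
\begin{algorithmic}[1]
\State Read each $\bA_j$ as $\bA_j/\omega$. Set $\bH_1\gets\mathbf0$ and $\ell_{1,j}\gets0$ for all $j\in[m]$
\For{$t=1,\dots,T$}
\State Draw $J_t\in[m]$ with probabilities $p_{t,j}\propto e^{-\eta_y\ell_{t,j}}$
\State Draw a fresh uniform $\bu_t$, and let $\tpsi_t$ be the normalization of $\Lan(\eta_X\bH_t/2,\bu_t,k_t)$
\State Draw $I_t\in[n]$ with probabilities $|[\tpsi_t]_i|^2$, and set $\widehat c_{t,j}\gets\clip_B(Z_{\bA_j}(\tpsi_t,I_t))$ for all $j$
\State $\bH_{t+1}\gets\bH_t+\bA_{J_t}$ and $\ell_{t+1,j}\gets\ell_{t,j}+\widehat c_{t,j}$ for all $j$
\EndFor
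\State \Return $\Xout=\frac RT\sum_t\tpsi_t\tpsi_t^\dagger$ (as a list of factors), $\zout=\frac rT\sum_t\mathbf e_{J_t}$, and $\widehat v=\frac{Rr\omega}T\min_j\ell_{T+1,j}$
\end{algorithmic}
\end{algorithm}

Every term of~\eqref{eq:sandwich} scales with $Rr\omega$, so we prove the theorem for $R=r=\omega=1$.

\subsection{The Joint Potential}

Define
\[
\Phi_t:=\frac1{\eta_X}f(\eta_X\bH_t)+\frac1{\eta_y}\log\Bigl(\frac1m\sum_je^{-\eta_y\ell_{t,j}}\Bigr),
\qquad\theta:=\frac1B,\qquad\kappa:=\frac{\eta_X}2+\frac{3\theta}2+\frac1T .
\]
Note that $\Phi_1=0$. Let $\E_t$ denote expectation conditioned on the rounds before $t$.

\begin{lemma}[One-Round Cancellation]
\label{lem:step}
For every $t\in[T]$, we have $\E_t\,e^{\theta(\Phi_{t+1}-\Phi_t)}\le e^{\theta\kappa}$.
\end{lemma}

\begin{proof}
Put $\brho:=\Pbar(\eta_X\bH_t)$ and $\overline\bA:=\sum_jp_{t,j}\bA_j$. Both are determined by the earlier rounds. By~\eqref{eq:growth},
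\[
\Phi_{t+1}-\Phi_t\le\frac{\eta_X}2+\inner{\bA_{J_t}}\brho+\frac1{\eta_y}\log\sum_jp_{t,j}e^{-\eta_y\widehat c_{t,j}}.
\]
Since $\theta/\eta_y\ge1$, Jensen's inequality for $x\mapsto x^{\theta/\eta_y}$ gives
\begin{align}
e^{\theta(\Phi_{t+1}-\Phi_t)}\le e^{\theta\eta_X/2}\cdot e^{\theta\inner{\bA_{J_t}}\brho}\cdot\sum_jp_{t,j}e^{-\theta\widehat c_{t,j}}.
\label{eq:product}
\end{align}
Given the earlier rounds, the second factor depends only on $J_t$ and the third only on $(\bu_t,I_t)$. These are independent, because $\bH_t$ does not involve $J_t$.

For the second factor, $|\inner{\bA_{J_t}}\brho|\le1$, so Hoeffding's lemma gives
\[
\E_t\,e^{\theta\inner{\bA_{J_t}}\brho}\le\exp\bigl(\theta\inner{\overline\bA}\brho+\theta^2/2\bigr).
\]
For the third, we average over $I_t$ with Lemma~\ref{lem:clip} and then over $\bu_t$ with Lemma~\ref{lem:bias}. The latter applies to $\bK=\eta_X\bH_t$ because $\norm\bK\le\eta_Xt$, and its error term $12n^{1/4}e^{-L}$ is at most $1/T$. Thus
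\[
\E_t\sum_jp_{t,j}e^{-\theta\widehat c_{t,j}}\le1-\theta\,\E_t\bigl[\tpsi_t^\dagger\overline\bA\tpsi_t\bigr]+\theta^2\le\exp\bigl(-\theta\inner{\overline\bA}\brho+\theta/T+\theta^2\bigr).
\]
When these bounds are multiplied in~\eqref{eq:product}, the terms $\pm\theta\inner{\overline\bA}\brho$ cancel and leave $e^{\theta\kappa}$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the $m+1$ random variables
\[
Y_0:=\Phi_{T+1}-\kappa T,\qquad
Y_j:=\sum_{t=1}^T\bigl(\widehat c_{t,j}-\tpsi_t^\dagger\bA_j\tpsi_t-\theta\bigr)=\ell_{T+1,j}-T\inner{\bA_j}\Xout-\theta T\quad(j\in[m]).
\]
Each satisfies $\E e^{\theta Y_j}\le1$. For $j=0$, iterate Lemma~\ref{lem:step}. For $j\ge1$, iterate Lemma~\ref{lem:clip}, conditioning on everything drawn before $I_t$ and using $1+x\le e^x$.

By Markov's inequality, $\sum_{j=0}^me^{\theta Y_j}\le(m+1)/\delta\le e^\Lambda$ with probability at least $1-\delta$. On this event every $Y_j$ is at most $B\Lambda$. Now bound $\Phi_{T+1}$ from below, using~\eqref{eq:lower} for its first term and the largest summand for its second. The bounds on $Y_0$ and on $Y_1,\dots,Y_m$ become, respectively,
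\begin{align*}
\lmax(\bH_{T+1})-\min_j\ell_{T+1,j}&\le\kappa T+B\Lambda+\frac{\log(16n)}{\eta_X}+\frac{\log m}{\eta_y},\\
\min_j\ell_{T+1,j}-T\min_j\inner{\bA_j}\Xout&\le\theta T+B\Lambda .
\end{align*}
By~\eqref{eq:params}, every term on the right is $O(\sqrt{T\Lambda})$. Since $\bH_{T+1}=T\sum_jz_j^{\mathrm{out}}\bA_j$, dividing by $T$ gives~\eqref{eq:sandwich}. The bound on the number of rounds follows.

\medskip\noindent\textbf{Runtime.}
If $\bH_t$ is stored as a list of distinct sampled indices with multiplicities, one multiplication by it costs $O(ns\min\{T,m\})$. If it is stored as a dense array, its initialization, each update, and each multiplication cost $O(n^2)$. We choose the cheaper representation at the outset, so a multiplication costs $O(ns\min\{T,m,n/s\})$. This also covers the $O(n)$ further operations per L\'anczos step.

Since $\eta_Xt=\widetilde O(\sqrt T)$, each round makes $k_t=\widetilde O(T^{1/4})$ L\'anczos steps. The rest of the round draws the samples and reads one row of each $\bA_j$, in time $O(n+ms)$. The total is
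\[
\widetilde O\bigl(ns\min\{T,m,n/s\}\,T^{5/4}+(n+ms)T\bigr),
\]
which is~\eqref{eq:runtime} when $T=O(\gamma^2\Lambda)$.
\end{proof}

We finish with the end-to-end guarantee of~\cite[Section~7.8]{BDGV26}. The reduction to a game is the standard one used in~\cite[Section~2.6]{BDGV26}, except that $\widehat v$ now decides each step of the search.

\begin{corollary}[End-to-End SDP Solver]
Let $\varepsilon,\delta\in(0,1)$, and consider the SDP~\eqref{eq:sdp} with radii $R,r\ge1$ and $\gamma=Rr/\varepsilon$. In time~\eqref{eq:runtime} and with probability at least $1-\delta$, one can compute $\widehat\bX\succeq0$, given by $\widetilde O(\gamma^2)$ rank-one factors, such that
\[
\Tr\widehat\bX\le R,\qquad\inner\bC{\widehat\bX}\ge\OPT-\varepsilon,\qquad\inner{\bA_j}{\widehat\bX}\le b_j+\varepsilon/r\quad\text{for all }j\in[m].
\]
\end{corollary}

\begin{proof}
Let $\bX^\star$ be optimal with $\Tr\bX^\star\le R$. Then $|\OPT|\le R$ and $|\inner{\bA_j}{\bX^\star}|\le R$. Replacing $b_j$ by $\min\{b_j,R\}$ therefore keeps $\bX^\star$ feasible and ensures $|b_j|\le R$. For a target $g\in[-R,R]$, define the $(n+1)\times(n+1)$ matrices
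\[
\bD_0:=(\bC\oplus0)-\frac gR\bI,\qquad\bD_j:=\frac{b_j}R\bI-(\bA_j\oplus0)\quad(j\in[m]).
\]
They have norm at most $2$, and their rows can be read in $O(s)$ time. Run Algorithm~\ref{alg:solver} on them with both radii equal to one, for enough rounds that~\eqref{eq:sandwich} holds with $\alpha=1/(4\gamma)$. This takes time~\eqref{eq:runtime}. \emph{Accept} $g$ if $\widehat v\ge-\alpha$.

If $g\le\OPT$, the density matrix $(\bX^\star\oplus(R-\Tr\bX^\star))/R$ has nonnegative inner product with every $\bD_j$. The eigenvalue in~\eqref{eq:sandwich} is then nonnegative, so $g$ is accepted. Conversely, if $g$ is accepted, then $\inner{\bD_j}\Xout\ge-2\alpha$ for all $j$. Let $\widehat\bX$ be $R$ times the leading $n\times n$ block of $\Xout$. It is positive semidefinite with trace at most $R$, and
\[
\inner\bC{\widehat\bX}\ge g-\frac\varepsilon{2r},\qquad\inner{\bA_j}{\widehat\bX}\le b_j+\frac\varepsilon{2r}.
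\]

Test $g=-R$ and then bisect $[-R,R]$, raising the lower endpoint on acceptance and lowering the upper endpoint on rejection. The lower endpoint is always an accepted target, and the upper endpoint is always at least $\OPT$. Once they are within $\varepsilon/2$, return the matrix found at the lower endpoint. There are $O(\log(4R/\varepsilon))$ tests. We run each with fresh randomness and an equal share of the failure probability $\delta$, which adds only logarithmic factors to the running time.
\end{proof}

\end{document}
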